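# A One-Inequality Proof of the Sufficiency Theorem for Kelly Betting Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kelly bettor stakes a fraction $K\in[0,1]$ of wealth and lets it ride for $n$ steps. The returns $X(k)\ge -1$ are bounded, independent and identically distributed, and there is no interest or transaction cost. The Sufficiency Theorem of Hsieh, Barmish and Gubner says that if $\mathbb E[1/(1+X(0))]\le1$, then the optimal growth rate $g_n^*$ does not depend on $n$. We prove it by taking the expectation of a single instance of $\log t\le t-1$. The original proof differentiates under the expectation, and the simplest later proof known to us uses Jensen's inequality followed by a separate evaluation of the optimum. Ours is a shorter and more elementary form of the latter comparison and needs none of these steps. As a supplement, using also Finner's inequality, we prove the same authors' two conjectures in this model: $g_n^*$ is non-increasing in $n$, and, for a bet with positive mean that can lose, the condition above is also necessary.

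## I. INTRODUCTION

Kelly's criterion [1] ranks betting strategies by the expected logarithm of the wealth they produce; see [2, Ch. 16] for the classical theory. In its usual form, the stake is reset after every play. Hsieh, Barmish and Gubner [3] asked what is lost when it can be reset only every $n$ plays. Their main result, the *Sufficiency Theorem*, says that in the cost-free model of Section II nothing is lost if

$$\mathbb E\left[\frac1{1+X(0)}\right]\le 1 .$$

The question for this paper is how little is needed to prove that theorem.

The proof in [3] differentiates the growth rate with respect to the betting fraction and shows that the derivative is nonnegative. The same authors later gave a simpler argument for their Dominant Asset Theorem [4], which compares any bettor with the one who stakes everything and applies Jensen's inequality. That is the simplest earlier proof known to us. Hsieh [5] also obtains the optimality of staking everything from the Karush–Kuhn–Tucker conditions.

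In Section III, we write down one inequality that holds on almost every sample path and is an equality when everything is staked. Its expectation gives the bound, the maximizer and the optimal value together. That proof is self-contained. Section IV, which is not needed for it, treats the two conjectures of [3].

**Origin of the Ideas**: Dividing by the wealth of a candidate optimum is classical [2, Ch. 16], and its use for this problem is due to [4]. Replacing Jensen's inequality by a tangent line is Pólya's device for the arithmetic–geometric mean inequality [6, Ch. 2]. A tangent-line estimate for the present model appears in [7, Theorem 3.1]. There the tangent is taken at a different point, the resulting bound does not give optimality, and the optimum is quoted from the Dominant Asset Theorem.

## II. PROBLEM FORMULATION

We use the model of [3]. The returns $X(0),X(1),\ldots$ are independent and identically distributed (i.i.d.) with values in $[X_{\min},X_{\max}]$, where the endpoints are support points and

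$$-1\le X_{\min}<0<X_{\max}<\infty .$$

A dollar left in play for $n$ steps becomes

$$R_n\doteq\prod_{k=0}^{n-1}(1+X(k)),$$

which is $1+\mathcal X_n$ in the notation of [3]. A bettor who stakes the fraction $K$ and holds the rest in cash multiplies wealth by $1-K+KR_n$. The growth rate and its optimum are

$$g_n(K)\doteq\frac1n\,\mathbb E[\log(1-K+KR_n)],\qquad g_n^*\doteq\max_{K\in[0,1]}g_n(K).$$

With the conventions $\log0=-\infty$ and $1/0=+\infty$, put

$$\mu\doteq\mathbb E[\log(1+X(0))],\qquad \theta\doteq\mathbb E\left[\frac1{1+X(0)}\right].$$

**Definition** [3]: The bet is *sufficiently attractive* if $\theta\le1$.

**Remarks**: The logarithms above are bounded above, so their expectations exist in $[-\infty,\infty)$ and may be added. The standing assumption $\mathbb E[X(0)]>0$ of [3] is not needed in Section III.

## III. THE SUFFICIENCY THEOREM

**Sufficiency Theorem**: *If $\theta\le1$, then $g_n^*=g_n(1)=\mu$ for every $n\ge1$. In particular, $g_n^*=g_1^*$.*

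**Proof**: Since $\theta<\infty$, we have $R_n>0$ almost surely. For $K\in[0,1]$, the inequality $\log t\le t-1$ at $t=(1-K+KR_n)/R_n$ reads

$$\log(1-K+KR_n)\le\sum_{k=0}^{n-1}\log(1+X(k))+(1-K)\left(\prod_{k=0}^{n-1}\frac1{1+X(k)}-1\right).\tag{1}$$

The returns are i.i.d., so taking expectations gives

$$n\,g_n(K)\le n\mu+(1-K)(\theta^n-1)\le n\mu ,$$

with equality throughout at $K=1$. $\square$

**Comparison With Earlier Proofs**: All three proofs use the additivity of the logarithm and the identity $\mathbb E[1/R_n]=\theta^n$. They differ as follows.

| Proof | Bound on $g_n(K)$ | Optimal value |
|---|---|---|
| [3] | Differentiate under the expectation, bound the derivative by an auxiliary inequality, deduce monotonicity | Second computation |
| [4] | Apply Jensen's inequality to a wealth ratio, then bound the logarithm of its mean | Second computation |
| Above | Take the expectation of (1) | Equality case of the same line |

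The saving over [4] is modest, since that proof is already short and rests on the same comparison. It consists of merging two computations into one and replacing an inequality between integrals by an inequality between real numbers.

Neither of the two substantive ingredients that remain can simply be discarded. For $n=1$, the conclusion $g_1(0)\le g_1(1)$ says that $\mathbb E[1/R_1]\le1$ implies $\mathbb E[\log R_1]\ge0$. This is the geometric–harmonic mean inequality, so some fact like $\log t\le t-1$ must enter.

Independence must enter too. Suppose $\theta\le1$ but $X(k)=X(0)$ for every $k$. Then

$$g_n(1/2)\ge\mathbb E[\max(0,\log R_1)]-\frac{\log2}{n}.$$

Because $P(R_1<1)>0$, the right side exceeds $\mu=g_1^*$ for large $n$.

**Example (Losses Arbitrarily Close to Total)**: Let $1+X(0)$ have density $r/2$ on $[0,2]$. Then $\theta=1$, so $g_n^*=\log2-\tfrac12$ for all $n$. Here $X_{\min}=-1$, which [3] allows and [4] excludes by assumption, although the argument of [4] extends to it. The proof above requires no extra step for this case.

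## IV. THE TWO CONJECTURES

In [3], it is conjectured that $g_n^*$ is non-increasing in $n$, and that, when $\mathbb E[X(0)]>0$, it is constant only if $\theta\le1$. Two related results are known for $X_{\min}>-1$. The bound $g_n^*\le g_1^*$ is proved in [8], and [5] shows that $K=1$ is optimal exactly when $\theta\le1$. We know of no earlier proof of the conjectures as stated. Both follow from the argument of Section III once $R_n$ is replaced by a different benchmark.

We use one outside result, which is Finner's product-measure form [9] of the Loomis–Whitney inequality. *If $Z_0,\ldots,Z_n$ are independent and each $F_i\ge0$ is a measurable function of $(Z_k)_{k\ne i}$, then*

$$\mathbb E\left[\prod_{i=0}^nF_i^{1/n}\right]\le\prod_{i=0}^n\big(\mathbb E[F_i]\big)^{1/n}.\tag{2}$$

We also need the classical first-order condition; compare [2, Ch. 16] and [5]. Its proof is included to cover $X_{\min}=-1$. An optimal fraction exists because $g_n$ is upper semicontinuous on $[0,1]$ by Fatou's lemma.

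**Lemma**: *Let $K$ maximize $g_n$, and put $W\doteq1-K+KR_n$. Then $W>0$ almost surely, $\log W$ is integrable, and*

$$\mathbb E[1/W]\le1,\qquad\mathbb E[R_n/W]\le1 .$$

**Proof**: The first two claims follow from $g_n(K)\ge g_n(0)=0$. Let $Y$ be either $1$ or $R_n$, and let $0<s\le1/2$. Then $(1-s)W+sY$ is the wealth produced by some fraction in $[0,1]$, so optimality gives

$$\mathbb E\left[\frac1s\log\left(1+s\Big(\frac YW-1\Big)\right)\right]\le0 .$$

The integrand is at least $s^{-1}\log(1-s)\ge-2$ and tends to $Y/W-1$ as $s\downarrow0$. Fatou's lemma yields $\mathbb E[Y/W]\le1$. $\square$

**Monotonicity and Necessity Theorem**: *In the model of Section II, the following hold.*

*(a) $g_{n+1}^*\le g_n^*$ for every $n\ge1$.*

*(b) If $\mathbb E[X(0)]>0$ and $g_2^*=g_1^*$, then $\theta\le1$.*

**Proof**: For (a), let $K$ maximize $g_n$ and let $L$ maximize $g_{n+1}$. We average over the ways of omitting one play, as in Han's entropy inequality [2, Ch. 17]. For $i=0,\ldots,n$, define

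$$S_i\doteq\prod_{0\le k\le n,\;k\ne i}(1+X(k)),\qquad W_i\doteq1-K+KS_i,$$

and put

$$U\doteq\prod_{i=0}^nW_i^{1/n},\qquad V\doteq1-L+LR_{n+1}.$$

Each $S_i$ is distributed as $R_n$, so $\mathbb E[\log U]=(n+1)g_n^*$. Each factor $1+X(k)$ occurs in exactly $n$ of the $S_i$, so $R_{n+1}=\prod_iS_i^{1/n}$.

Apply (2) with $F_i=1/W_i$ and then with $F_i=S_i/W_i$. By the lemma,

$$\mathbb E[1/U]\le1,\qquad\mathbb E[R_{n+1}/U]\le1 .$$

Hence $\mathbb E[V/U]\le1$, and $\log t\le t-1$ gives

$$(n+1)(g_{n+1}^*-g_n^*)=\mathbb E\left[\log\frac VU\right]\le\mathbb E\left[\frac VU-1\right]\le0 .\tag{3}$$

For (b), take $n=1$, so that $U=(1+KX(0))(1+KX(1))$. If $g_2^*=g_1^*$, equality holds throughout (3). Since $\log t<t-1$ for $t\ne1$, it follows that $V=U$ almost surely. That is,

$$(L-K)\big(X(0)+X(1)\big)+(L-K^2)\,X(0)X(1)=0 .$$

By continuity, this identity holds on the support of $(X(0),X(1))$. The support contains $(x,x)$ for the two distinct nonzero values $x=X_{\min}$ and $x=X_{\max}$. Thus $2(L-K)+(L-K^2)x=0$ at both values, which forces $L=K=K^2$.

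If $K=0$, the lemma gives $\mathbb E[R_1]\le1$, contrary to $\mathbb E[X(0)]>0$. Therefore $K=1$, and the lemma gives $\theta=\mathbb E[1/R_1]\le1$. $\square$

**Remarks**: Part (b) is stronger than the second conjecture, since it assumes equality only at $n=2$. Combined with Section III, it leaves two possibilities when $\mathbb E[X(0)]>0$. Either $\theta\le1$ and all waiting periods perform equally well, or $\theta>1$ and every $n\ge2$ performs strictly worse than $n=1$.

## V. CONCLUSION AND FUTURE WORK

For bounded i.i.d. returns with $K\in[0,1]$ and no interest or costs, the Sufficiency Theorem follows from the expectation of the single inequality (1). The same tangent line, combined with Finner's inequality and the first-order condition, proves both conjectures of [3].

Two questions are not treated here. One is whether $g_n^*$ decreases strictly at every step when $\theta>1$ and $\mathbb E[X(0)]>0$; we proved this only for the first step. The other is to describe the best waiting period for general returns once transaction costs are charged.
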